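\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\inProd}[2]{\langle #1 , #2 \rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spanOf}{\mathrm{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}

\newtheorem{definition}{Definition}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{theorem}[definition]{Theorem}
\theoremstyle{definition}
\newtheorem{example}[definition]{Example}

\title{Weakly infeasible conic programs: approaching the cone at the optimal rate with few directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Louren\c{c}o, Muramatsu and Tsuchiya proved that in a weakly infeasible semidefinite problem of order $n$, the cone can be approached using only $n-1$ directions. We show that $n-1$ directions are enough to approach it at the \emph{optimal rate}: restricting the problem to them increases the least norm of an $\epsilon$-feasible point, for small $\epsilon$, by a factor that depends only on $n$. The worst-case factor is doubly exponential, and the number of directions needed to make it tend to one is exactly $n(n-1)/2$ in the worst case. More generally, $\nu-1$ directions attain the optimal rate for every semialgebraic cone with a self-concordant barrier of parameter $\nu$. We also show that the known bounds in terms of chains of faces become false when the rate must be preserved.
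\end{abstract}

\section{Introduction.}

Let $K$ be a closed convex cone in a Euclidean space $\E$, let $L\subseteq\E$ be a subspace and let $c\in\E$. Our subject is the feasibility problem
\begin{equation}\label{feas}
\text{find}\ \ x\in (L+c)\cap K,
\end{equation}
written $(K,L,c)$ for short. The central case is the cone $K_n$ of positive semidefinite matrices in the space $\mathbb{S}_n$ of real symmetric matrices of order $n$, with the Frobenius norm. An instance without solutions is of one of two types:
\begin{itemize}
\item \emph{strongly infeasible}, when $\dist(L+c,K)>0$;
\item \emph{weakly infeasible}, when $\dist(L+c,K)=0$.
\end{itemize}

Louren\c{c}o, Muramatsu and Tsuchiya \cite[Theorem 10]{LMT} proved that if $(K_n,L,c)$ is weakly infeasible, then $L+c$ contains a weakly infeasible affine space of dimension at most $n-1$. The number $n-1$ cannot be lowered. However, the theorem does not say how far one must travel inside the smaller space to get close to the cone. To measure this, put
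\[
\rho_S(\epsilon)=\inf\{\norm{x} \mid x\in S,\ \dist(x,K)\le\epsilon\}
\]
for $S\subseteq\E$. We will see a problem for which the construction of \cite{LMT} raises $\rho_{L+c}(\epsilon)$ to at least the power $2^{n-2}-1$, up to a constant factor. This leads to the following question.

\medskip
{\it How large must the dimension of an affine space $V'\subseteq L+c$ be, if $\rho_{V'}(\epsilon)$ is to stay within a constant factor of $\rho_{L+c}(\epsilon)$ as $\epsilon\to0$?}

\medskip\noindent
We prove that $n-1$ is still enough for $K_n$, and we determine the price of using so few directions.
\begin{itemize}
\item With $n-1$ directions, the limit of $\rho_{V'}/\rho_{L+c}$ can be made at most $n^{4^n}$, whatever the data. With $n(n-1)/2$ directions it can be made equal to $1$ (Theorem \ref{theo_sdp}). Both dimensions are optimal, and the first limit must be allowed to grow doubly exponentially (Proposition \ref{prop_sharp}).
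\item For every semialgebraic cone $K$, the optimal rate is attained with $\sigma(K)-1$ directions (Theorem \ref{theo_main}). Here $\sigma(K)$ is a geometric invariant which equals $n$ for $K_n$ and never exceeds the parameter of a logarithmically homogeneous self-concordant barrier. Any number of linear inequalities may be added to \eqref{feas} without affecting the bound.
\item For $K_{n_1}\times\dots\times K_{n_r}$ with all $n_k\ge3$, the worst-case number of directions is exactly $\sum_k n_k-1$ (Proposition \ref{prop_blocks}).
\end{itemize}

The key tool is a sparsification result (Theorem \ref{theo_curve}). It replaces a semialgebraic curve in $K$ by a constant plus at most $\sigma(K)$ monomials, without increasing the order of growth of any affine function. It also applies to optimization problems whose value is finite and unattained. There it yields a space of dimension at most $\sigma(K)$ containing feasible $\epsilon$-optimal points whose norms have the smallest possible order (Corollary \ref{cor_opt}).

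We now discuss earlier work. Liu and Pataki \cite{LP} extended the theorem of \cite{LMT} to all closed convex cones, with the bound $\ell_{K^*}-1$, where $\ell_{K^*}$ is the length of a longest chain of faces of the dual cone. The bound $r$ for a product of $r$ Lorentz cones was obtained in \cite{LMTsocp}. Both results were refined in \cite[Section 6.1]{LMTpoly} by means of the distance to polyhedrality, which gives $\sum_k(n_k-1)$ for a product of semidefinite cones and $1$ for a smooth strictly convex cone. Pataki and Touzov \cite{PTechelon} found an echelon form which displays the directions together with a certificate of infeasibility. These theorems preserve the equality $\dist(L+c,K)=0$ and do not compare rates. For general cones, $\sigma(K)-1$ can exceed their bounds. Proposition \ref{prop_blocks} and Example \ref{ex_smooth} show that an increase is unavoidable.

On the quantitative side, Sturm \cite{Sturm} proved H\"olderian error bounds for linear matrix inequalities. Pataki and Touzov \cite{PTsize} showed that, in a strictly feasible SDP, the variables attached to a facial reduction sequence grow as in an example of Khachiyan when the other variables are fixed. Nguyen \cite{Nguyen} computed escape rates for certain unattained problems over epigraphs. Two of our examples are adapted from those of Sturm and Khachiyan, and other borrowed ideas are credited where they are used.

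Section \ref{sec:rate} defines the rate of approach and the invariant $\sigma$. Section \ref{sec:sparse} contains the sparsification result and the bound $\sigma(K)-1$. Section \ref{sec:sdp} treats the constants for $K_n$, and Section \ref{sec:conc} concludes.

\section{Rate of approach and orthant rank}\label{sec:rate}

\subsection{The exponent of a weakly infeasible problem}

We use three standard facts of semialgebraic geometry; see \cite{BCR,vdD}.
\begin{enumerate}[(S1)]
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item A semialgebraic function of $t$ has, for large $t$, a convergent Puiseux expansion in decreasing rational powers of $t$. In particular, either it vanishes for large $t$, or it is asymptotic to $\kappa t^a$ with $\kappa\ne0$ and $a\in\mathbb{Q}$. We call $a$ its \emph{order}.
\item A semialgebraic subset of $\R$ which is unbounded above contains all large numbers.
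\end{enumerate}
A \emph{curve} is a map defined for all large $t$, and asymptotic notation for curves refers to $t\to\infty$.

We call a closed set $S$ weakly infeasible if $S\cap K=\emptyset$ and $\dist(S,K)=0$. Then the infimum defining $\rho_S(\epsilon)$ is attained, and it tends to infinity as $\epsilon\to0$. If $S$ and $K$ are semialgebraic, (S2) gives
\begin{equation}\label{exponent}
\rho_S(\epsilon)\sim\kappa\,\epsilon^{-\beta(S)}\qquad(\epsilon\to0)
\end{equation}
with $\kappa>0$ and a rational number $\beta(S)>0$, the \emph{exponent} of $S$. For a weakly infeasible semialgebraic subset $S'\subseteq S$, we have $\beta(S')\ge\beta(S)$, with equality if and only if $\rho_{S'}=O(\rho_S)$. In that case we say that $S'$ \emph{attains the optimal rate}.

The forward procedure of \cite{LMT} picks a nonzero matrix in $L\cap K_n$, compresses the problem to the kernel of that matrix, and repeats while possible. The matrices found in this way are the directions of the smaller problem. They can miss the optimal rate by a wide margin. The next example is a modification of \cite[Example 2]{Sturm}, and $E_{11}$ denotes the matrix whose only nonzero entry is a $1$ in position $(1,1)$.

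\begin{example}\label{ex_fp}
Let $n\ge4$ and let $V=L+c\subseteq\mathbb{S}_n$ be given by
\[
x_{12}=1,\quad x_{1,i+1}=x_{ii}\ \ (2\le i\le n-2),\quad x_{n-1,n-1}=0,\quad \sum_{i=2}^n x_{ii}=1.
\]
For $x\in V$, the first $i\ge2$ with $x_{ii}=0$ satisfies $x_{1i}\ne0$, so $V$ is infeasible. Let $v=(1,s^{-1},s^{-2},s^{-4},\dots,s^{-2^{n-3}},0)$ with $s$ large. In $svv^T$, replace the $(n-1,n-1)$ entry by zero and choose the $(n,n)$ entry to satisfy the last equation. This gives a point of $V$ with norm $O(s)$ and distance at most $s^{1-2^{n-2}}$ from $K_n$. Hence $V$ is weakly infeasible and $\beta(V)\le 1/(2^{n-2}-1)$.

The lower right blocks of order $n-1$ of the matrices in $L$ have trace zero. So the forward procedure finds a multiple of $E_{11}$ and stops, and the resulting space is a line $V'=c'+\R E_{11}$. Choose $i\ge2$ with $c'_{ii}=0\neq c'_{1i}$. A point $x\in V'$ within $\epsilon$ of $K_n$ satisfies $x+\epsilon I\succeq0$, and thus $(x_{11}+\epsilon)\epsilon\ge (c'_{1i})^2$. Therefore $\beta(V')\ge1$.
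\end{example}

\subsection{The orthant rank of a cone}

\begin{definition}
The \emph{orthant rank} $\sigma(K)$ of a closed convex cone $K$ is the largest $k\ge0$ such that the $k\times k$ identity matrix is a limit of matrices $(\inProd{s_i}{p_j})_{i,j=1}^k$ with $s_i\in K^*$ and $p_j\in K$.
\end{definition}

A matrix close to the identity is invertible, so $\sigma(K)\le\dim\E$. The proof of items $ii$ and $iii$ below is the classical argument for bounding a barrier parameter from below; compare \cite[Section 2.3]{NN}.

\begin{proposition}\label{prop_sigma}
The following statements hold.
\begin{enumerate}[$i.$]
\item $\sigma(K^*)=\sigma(K)$, and $\sigma(T^{-1}(K))\le\sigma(K)$ for every linear map $T$ into $\E$.
\item $\sigma(K_n)=n$.
\item If $K$ is pointed, has nonempty interior and admits a $\nu$-logarithmically homogeneous self-concordant barrier, then $\sigma(K)\le\nu$.
\end{enumerate}
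\end{proposition}

\begin{proof}
The definition is symmetric in $K$ and $K^*$. The dual of $T^{-1}(K)$ is the closure of $T^*K^*$, and $\inProd{T^*s}{p}=\inProd{s}{Tp}$. This proves item $i$.

For the other items, put $\nu=n$ when $K=K_n$. For each interior point $x$ of $K$ there is $g\in K^*$ with
\[
\inProd{g}{x}=\nu,\qquad \inProd{g}{p}\,x-p\in K\quad\text{for all }p\in K.
\]
For $K_n$ we take $g=x^{-1}$. For a barrier $\Phi$ we take $g=-\nabla \Phi(x)$ and use three standard properties \cite[Chapter 2]{NN}: $\inProd{g}{x}=\nu$; the local norm at $x$ of any $p\in K$ is at most $\inProd{g}{p}$; and the closed unit Dikin ellipsoid at $x$ lies in $K$.

Suppose that $(\inProd{s_i}{p_j})$ is close to the $k\times k$ identity. Take $x=\sum_jp_j+\eta e$, where $e$ is an interior point and $\eta>0$. Then $\inProd{g}{p_i}\inProd{s_i}{x}\ge\inProd{s_i}{p_i}$, so
\[
\nu\ge\sum_i\inProd{g}{p_i}\ge\sum_i\frac{\inProd{s_i}{p_i}}{\inProd{s_i}{x}}.
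\]
Let $\eta\to0$, and then let the matrix tend to the identity. We obtain $\nu\ge k$. Finally, diagonal matrices show that $\sigma(K_n)\ge n$.
\end{proof}

By item $i$, the orthant rank does not increase under taking duals, linear sections or closures of linear images. In particular, $\sigma(K_{n_1}\times\dots\times K_{n_r})\le\sum_k n_k$. A hyperbolicity cone of degree $d$ has, modulo its lineality space, a barrier as in item $iii$ with $\nu=d$ \cite{Guler}. So such a cone and its dual have orthant rank at most $d$.

\section{A sparsification result.}\label{sec:sparse}

In this section we expand a curve in $K$ into terms of different orders. We then show that most of the terms can be discarded, provided that the others are reweighted.

\subsection{Preliminaries}

We say that $v\in\R^N$ is \emph{strictly positive} on a closed convex cone $D\subseteq\R^N$ if $\inProd{v}{u}>0$ for all $u\in D\setminus\{0\}$. By compactness of the unit sphere, this is an open condition on $v$. The standard basis vectors are denoted by $e_j$. Item $i$ of the next lemma is the lexicographic argument familiar from facial reduction; compare \cite{LMT,LP}.

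\begin{lemma}\label{lem_lex}
Let $D\subseteq\R^N$ be a closed convex cone in which the first nonzero coordinate of every nonzero vector is positive. Let $J$ be the set of positions at which these first nonzero coordinates occur. Then:
\begin{enumerate}[$i.$]
\item some nonnegative vector supported on $J$ is strictly positive on $D$;
\item $|J|\le\sigma(D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $k=|J|$. If $k=0$, then $D=\{0\}$ and both items are trivial. Otherwise let $j=\min J$. Then $u_j\ge0$ on $D$, and the cone $F=\{u\in D\mid u_j=0\}$ satisfies the hypothesis with $J\setminus\{j\}$ in place of $J$.

If $v$ is strictly positive on $F$, then $v+\gamma e_j$ is strictly positive on $D$ for large $\gamma$. Indeed, on the compact set of unit vectors $u\in D$ with $\inProd{v}{u}\le0$, the coordinate $u_j$ is positive, and hence bounded away from zero. Together with the induction hypothesis, this proves item $i$.

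For item $ii$, the induction hypothesis gives $u^2,\dots,u^k\in F$ and $v^2,\dots,v^k\in F^*$ whose matrix of inner products is as close to the identity as we wish. By item $i$ for $F$, a small perturbation makes each $v^l$ strictly positive on $F$. Adding a large multiple of $e_j$ then puts $v^l$ in $D^*$ and changes none of these inner products. Now fix $u\in D$ with $u_j=1$, and set $u^1=\eta u\in D$ and $v^1=e_j/\eta\in D^*$. For $l\ge2$ we have
\[
\inProd{v^1}{u^1}=1,\qquad \inProd{v^1}{u^l}=0,\qquad \inProd{v^l}{u^1}=\eta\inProd{v^l}{u}.
\]
It remains to take $\eta>0$ small.
\end{proof}

We also need the compactness theorem for set convergence \cite[Theorem 4.18]{RW}, in the following form. Every sequence of convex cones in $\R^N$ containing the origin has a subsequence $D_k$ which converges to a closed convex cone $D$. Convergence means that each point of $D$ is the limit of a sequence $u_k\in D_k$, and that all cluster points of sequences $u_k\in D_k$ belong to $D$.

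\subsection{The main result}

\begin{theorem}\label{theo_curve}
Let $K\subseteq\E$ be a closed convex semialgebraic cone, let $P\subseteq\E$ be a polyhedron, and let $y(t)$ be a semialgebraic curve in $P\cap K$. Then there are $m\le\sigma(K)$, a point $c'\in P$, vectors $A_1,\dots,A_m$ and distinct nonzero rational numbers $\alpha_1,\dots,\alpha_m$ such that
\[
x(t)=c'+t^{\alpha_1}A_1+\dots+t^{\alpha_m}A_m
\]
has the following properties:
\begin{enumerate}
\item $x(t)\in P\cap K$ for all large $t$;
\item $g(x(t))=O(|g(y(t))|)$ for every affine function $g:\E\to\R$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: expanding the curve.}
The coordinates of $(y(t),1)$ span a finite-dimensional space of germs at $+\infty$. By (S2) and Gaussian elimination on leading terms, this space has a basis $f_1,\dots,f_N$ with $f_j(t)\sim t^{a_j}$ and $a_1>\dots>a_N$. Thus, for large $t$,
\begin{equation}\label{expansion}
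(y(t),1)=\sum_{j=1}^N f_j(t)B_j,\qquad B_j=(b_j,\tau_j)\in\E\times\R.
\end{equation}
Let $\ell$ be a linear function on $\E\times\R$. Either $\ell$ vanishes on all the $B_j$, or
\begin{equation}\label{leading}
\ell(y(t),1)\sim\ell(B_j)\,t^{a_j},\quad\text{where $j$ is the first index with }\ell(B_j)\ne0.
\end{equation}

Write $P=\{x\mid(x,1)\in Q\}$, where the cone $Q$ is defined by finitely many linear inequalities $\ell\ge0$. By \eqref{leading}, for each of them the first nonzero number among $\ell(B_1),\dots,\ell(B_N)$, if there is one, is positive. Hence, for large $\gamma$, all the vectors $\widetilde B_j=\sum_{i\le j}\gamma^{j-i}B_i$ lie in $Q$. With $f_{N+1}=0$, we have
\[
(y,1)=\sum_j(f_j-\gamma f_{j+1})\widetilde B_j,\qquad f_j-\gamma f_{j+1}\sim t^{a_j}.
\]
So we may assume that every $B_j$ in \eqref{expansion} lies in $Q$.

Applying \eqref{leading} to the last coordinate, we find an index $j_0$ with $a_{j_0}=0$, $\tau_{j_0}=1$ and $\tau_j=0$ for $j<j_0$. We put $c'=b_{j_0}$, which is a point of $P$.

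\emph{Step 2: a limit cone.}
Define linear maps $T_t:\R^N\to\E$ by $T_tv=\sum_jv_jt^{a_j}b_j$. Choose $t_k\to\infty$ such that the cones $D_k=T_{t_k}^*K^*$ converge to a closed convex cone $D$. We prove three properties of $D$.

(a) \emph{$D$ satisfies the hypothesis of Lemma \ref{lem_lex}.} Let $u=\lim T_{t_k}^*s_k$ with $s_k\in K^*$, and fix $\lambda>0$. Let $z_k\in\R^N$ have coordinates $f_j(\lambda t_k)/t_k^{a_j}$. Then $T_{t_k}z_k=y(\lambda t_k)\in K$ for large $k$, and $z_k\to(\lambda^{a_1},\dots,\lambda^{a_N})$. Therefore
\[
\sum_ju_j\lambda^{a_j}=\lim_k\inProd{s_k}{y(\lambda t_k)}\ge0.
\]
Letting $\lambda\to\infty$, we see that the first nonzero coordinate of $u$, if any, is positive.

(b) \emph{If $v$ is strictly positive on $D$ and $v^{(k)}\to v$, then $T_{t_k}v^{(k)}\in K$ for all large $k$.} Suppose not. Since $K=K^{**}$, for infinitely many $k$ there is a unit vector $u_k\in D_k$ with $\inProd{v^{(k)}}{u_k}<0$. A cluster point $u$ of these vectors is a unit vector of $D$ with $\inProd{v}{u}\le0$, a contradiction.

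(c) \emph{$\sigma(D)\le\sigma(K)$.} Take finitely many $u^i\in D$ and $v^l\in D^*$. By (a) and Lemma \ref{lem_lex}, an arbitrarily small perturbation makes each $v^l$ strictly positive on $D$. Write $u^i=\lim T_{t_k}^*s_k^i$ with $s_k^i\in K^*$. By (b), $T_{t_k}v^l\in K$ for large $k$, and $\inProd{s_k^i}{T_{t_k}v^l}\to\inProd{u^i}{v^l}$. So every matrix of inner products between $D$ and $D^*$ is a limit of matrices of inner products between $K^*$ and $K$.

\emph{Step 3: the sparse curve.}
By Lemma \ref{lem_lex} and (c), there are a set $J$ with $|J|\le\sigma(K)$ and a nonnegative vector supported on $J$ which is strictly positive on $D$. Add a small positive multiple of $e_{j_0}$ to this vector and rescale. We obtain $v\ge0$ which is supported on $J\cup\{j_0\}$, is strictly positive on $D$, and has $v_{j_0}=1$. Define
\[
x(t)=c'+\sum_{j\in J\setminus\{j_0\}}t^{a_j}\,v_j\,(b_j-\tau_jc').
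\]
This curve has the required form. Moreover,
\begin{equation}\label{newcurve}
(x(t),1)=\sum_jv_j(t)\,t^{a_j}B_j,
\end{equation}
where $v_j(t)=v_j$ for $j\ne j_0$ and $v_{j_0}(t)=1-\sum_{j>j_0}v_j\tau_jt^{a_j}$. Since $a_j<0$ for $j>j_0$, we have $v(t)\to v$.

For large $t$ the coefficients in \eqref{newcurve} are nonnegative, so $x(t)\in P$. By (b), $x(t_k)=T_{t_k}v(t_k)\in K$ for large $k$. By (S3), $x(t)\in K$ for all large $t$. This proves item 1. For item 2, write $g(x)=\ell(x,1)$ with $\ell$ linear. If $\ell$ vanishes on all the $B_j$, then $g(x(t))=0$. Otherwise \eqref{newcurve} gives $g(x(t))=O(t^{a_j})$ for the index $j$ in \eqref{leading}.
\end{proof}

\subsection{Maximum number of directions required to attain the optimal rate}

We now apply Theorem \ref{theo_curve} to a curve of almost feasible points together with their errors. Infeasibility forces one of the monomials to be as small as the error, and this saves a direction.

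\begin{theorem}\label{theo_main}
Let $K$ be a closed convex semialgebraic cone and let $P$ be a weakly infeasible polyhedron. Then there are $m\le\sigma(K)-1$, a point $c'\in P$, vectors $A_1,\dots,A_m$ and distinct nonzero rational numbers $\alpha_i\in(-1,\beta(P)]$ such that, for large $t$,
\[
x(t)=c'+\sum_{i=1}^mt^{\alpha_i}A_i\in P\qquad\text{and}\qquad \dist(x(t),K)=O(1/t).
\]
The set $P'=P\cap(c'+\spanOf\{A_1,\dots,A_m\})$ is weakly infeasible and attains the optimal rate.

In particular, if $(K,L,c)$ is weakly infeasible, then there is an affine space $V'\subseteq L+c$ with $\dim V'\le\sigma(K)-1$ and $\rho_{V'}(\epsilon)=O(\rho_{L+c}(\epsilon))$ as $\epsilon\to0$.
\end{theorem}

\begin{proof}
Let $\beta=\beta(P)$. By (S1), there are semialgebraic curves $y,r$ with
\begin{equation}\label{optimalcurve}
y(t)\in P,\quad\norm{y(t)}=\rho_P(1/t),\quad\norm{r(t)}\le1/t,\quad y(t)+r(t)\in K.
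\end{equation}
The cone $\widetilde K=\{(x,x')\in\E\times\E\mid x+x'\in K\}$ satisfies $\sigma(\widetilde K)\le\sigma(K)$ by Proposition \ref{prop_sigma}. Apply Theorem \ref{theo_curve} to $\widetilde K$, the polyhedron $P\times\E$ and the curve $(y,r)$. We obtain a curve
\[
(\bar x(t),\bar r(t))=(c',R_0)+\sum_{i=1}^{m'}t^{\alpha_i}(A_i,R_i),\qquad m'\le\sigma(K),
\]
with $\bar x(t)\in P$ and $\bar x(t)+\bar r(t)\in K$. Item 2, applied to the coordinate functions, gives $\bar x(t)=O(t^\beta)$ and $\bar r(t)=O(1/t)$. Terms with $\alpha_i>\beta$ therefore vanish, and we omit them.

Since $P\cap K=\emptyset$, the curve $\bar r$ is not identically zero. As $\bar r(t)=O(1/t)$, some $\alpha_i$ is at most $-1$. Delete from $\bar x(t)$ all terms with $\alpha_i\le-1$ and call the result $x(t)$. At most $\sigma(K)-1$ nonconstant terms remain, and $\dist(x(t),K)\le C/t$ for some $C>0$.

Let $g\ge0$ be one of the affine inequalities defining $P$. Either $g(x(t))$ is identically zero, or it has the same leading term as $g(\bar x(t))$. Hence $x(t)\in P$ for large $t$. Taking $t=C/\epsilon$ gives $\rho_{P'}(\epsilon)=O(\epsilon^{-\beta})$, and we conclude by \eqref{exponent}. If $P=L+c$, then $P'$ is an affine space.
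\end{proof}

Thus $n-1$ directions attain the optimal rate for $K_n$. The same holds for every closed cone which is a linear image of a linear section of $K_n$, and for hyperbolicity cones of degree $n$ and their duals.

\begin{corollary}\label{cor_opt}
Let $K$ be a closed convex semialgebraic cone and let $P$ be a polyhedron. Suppose that $b^*=\sup\{\inProd{b}{x}\mid x\in P\cap K\}$ is finite and unattained. Let $\omega(\epsilon)$ be the least norm of a point $x\in P\cap K$ with $\inProd{b}{x}\ge b^*-\epsilon$. Then there is an affine space of dimension at most $\sigma(K)$ which, for all small $\epsilon$, contains such a point of norm $O(\omega(\epsilon))$.
\end{corollary}

\begin{proof}
By (S2), $\omega(1/t)\sim\kappa t^\beta$ with $\kappa,\beta>0$. Apply Theorem \ref{theo_curve} to a semialgebraic curve of points realizing $\omega(1/t)$. The new curve is feasible and satisfies $\norm{x(t)}=O(t^\beta)$ and $b^*-\inProd{b}{x(t)}\le C/t$. Take $t=C/\epsilon$.
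\end{proof}

Our lower bounds all rest on the following observation.
\begin{itemize}
\item[$(*)$] If $k+1$ affine functions have pairwise distinct orders along a curve in an affine space $V'$, then they are linearly independent on $V'$, and so $\dim V'\ge k$.
\end{itemize}

For a product of semidefinite cones, $\sum_k(n_k-1)$ directions preserve weak infeasibility \cite{LMTpoly}. We show next that preserving the rate can take all the directions allowed by Theorem \ref{theo_main}. The construction uses a variant of Reznick's mediated sets \cite{Reznick}. The case of a single block is covered by Proposition \ref{prop_sharp}.

\begin{proposition}\label{prop_blocks}
Let $K=K_{n_1}\times\dots\times K_{n_r}$, where $r\ge2$ and all $n_k\ge3$. There is a weakly infeasible affine space $V$ such that every affine subspace of $V$ attaining the optimal rate has dimension at least $\sum_kn_k-1$.
\end{proposition}

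\begin{proof}
We first construct disjoint sets $W_1,\dots,W_r\subseteq\mathbb{Q}$ with $|W_k|=n_k$ and union $W$, and a number $w_0\notin W$, with two properties.
\begin{enumerate}[(A)]
\item Every element of $W\cup\{w_0\}$ other than $\min W$ and $\max W$ is the midpoint of two distinct elements of one set $W_k$, called its \emph{parents}.
\item Every element of $W$ can be reached from $w_0$ by passing repeatedly to a parent.
\end{enumerate}
Suppose first that all $n_k=3$. Let $q=-1/2$, $\gamma=-1-q^r$, and
\[
W_k=\{q^{k-1},\ q^{r+k-1},\ \gamma q^{k-1}\}\quad(1\le k\le r+1),\qquad w_0=q^{2r}.
\]
The set $W_{r+1}$ is auxiliary and is not included in the union $W$. Since $7/8\le|\gamma|\le5/4$ and $|\gamma|\ne1$, the sets $W_1,\dots,W_r$ are disjoint triples avoiding $w_0$, and $\min W=\gamma$, $\max W=1$.

The elements of $W_k$ sum to zero, so their three midpoints form $W_{k+1}$. As $q^r$ and $w_0$ lie in $W_{r+1}$, property (A) holds. Any two elements of $W_{k+1}$ have, between them, all of $W_k$ as parents. So from $w_0$ we reach two elements of $W_r$, then all of $W_{r-1},\dots,W_1$, and in particular $q^r$. From $w_0$ and $q^r$ we reach all of $W_r$. This proves (B).

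All these numbers are dyadic, and $w_0$ has a strictly larger denominator than every element of $W$. To enlarge some $W_k$ by one element, insert $w_0$ into $W_k$, and take as the new $w_0$ the midpoint of the old one and another element of $W_k$. This preserves (A), (B) and the property of the denominators. Hence all sizes $n_k\ge3$ can be obtained.

After an increasing affine change of variable, $\min W=-1$ and $w_0=0$. Put $\bar w=\max W>0$. Let $V$ consist of the block matrices with $k$-th block $(\xi_{(w+w')/2})_{w,w'\in W_k}$, where $\xi_{-1}=0$, $\xi_0=1$, and the other $\xi_a$ are free variables shared by the blocks. Setting $\xi_a=t^a$ for $a\ne-1$ gives a curve in $V$ with
\begin{equation}\label{blockcurve}
\norm{x(t)}=O(t^{\bar w}),\qquad\dist(x(t),K)\le1/t.
\end{equation}

Consider any semialgebraic curve in $V$ satisfying \eqref{blockcurve}. For $a\in W\cup\{0\}$, write the order of $|\xi_a(t)|+1/t$ as $a+\psi(a)$. Then $\psi(-1)=\psi(0)=0$ and $\psi(\bar w)\le0$. If $w,w'$ are the parents of $a$, a $2\times2$ minor of $x(t)+I/t\succeq0$ gives
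\[
\psi(a)\le(\psi(w)+\psi(w'))/2.
\]
So both parents of a maximizer of $\psi$ are maximizers. The largest maximizer therefore has no parents, and (A) gives $\max\psi=0$. Thus $0$ is a maximizer, and (B) gives $\psi\equiv0$.

It follows that $\xi_a(t)$ has order $a$ for each of the $\sum_kn_k$ indices $a\in(W\cup\{0\})\setminus\{-1\}$. In particular, the curve is not constant, so $V\cap K=\emptyset$ and $V$ is weakly infeasible. By (S1), a subspace attaining the optimal rate contains a semialgebraic curve satisfying \eqref{blockcurve}. Now apply $(*)$.
\end{proof}

In fact, no function of the lengths of chains of faces can replace $\sigma(K)-1$ in Theorem \ref{theo_main}.

\begin{example}\label{ex_smooth}
Fix $d\ge2$ and put $q=2^{d+1}$. For $u\in\R^d$, with the convention $u_{d+1}=0$, let
\[
f(u)=\norm{u}^q+\sum_{i=1}^d\max\{u_i^2-u_{i+1},0\}^2,
\]
and let $K=\{s(1,u,h)\mid s\ge0,\ f(u)+h^2\le h\}$. The function $f(u)+h^2-h$ is semialgebraic, $C^1$, strictly convex, coercive and somewhere negative. So $K$ has a smooth strictly convex compact base, and all proper nonzero faces of $K$ and $K^*$ are rays.

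Let $V=\{(x_0,\dots,x_{d+1})\mid x_1=1,\ x_{d+1}=0\}$. This space has dimension $d$. It misses $K$, because $h=0$ forces $u=0$. Taking $u_i=t^{-2^{i-1}}$ and $h=2f(u)=O(t^{-q})$ shows that $t(1,u,0)\in V$ is within $O(t^{1-q})$ of $K$. So $V$ is weakly infeasible and $\rho_V(t^{1-q})=O(t)$.

Suppose that an affine space $V'\subseteq V$ attains the optimal rate. Then it contains a semialgebraic curve $x(t)=O(t)$ lying within $t^{1-q}$ of points $s(1,u,h)\in K$. We have $s=O(t)$, $su_1\to1$ and $u_1^q\le f(u)\le h\le t^{1-q}/s$. These relations give $s=\Theta(t)$, $u_1=\Theta(1/t)$ and $f(u)=O(t^{-q})$. Hence
\[
u_i^2\le u_{i+1}+O(t^{-2^d})\qquad(1\le i\le d).
\]
Induction downward from $i=d$ gives $|u_i|=O(t^{-2^{i-1}})$, and induction upward from $i=1$ gives matching lower bounds. So $x_0$ has order $1$, and $x_i$ has order $1-2^{i-1}$ for $1\le i\le d$. By $(*)$, $V'=V$. Thus the optimal rate requires $d$ directions, although $\ell_K=\ell_{K^*}=3$.
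\end{example}

\section{Constants for the positive semidefinite cone}\label{sec:sdp}

In this section $K=K_n$, and $V=L+c$ is weakly infeasible, so that $n\ge2$. We write $\rho_V(\epsilon)\sim\kappa\epsilon^{-\beta}$. For a weakly infeasible affine space $V'\subseteq V$, the limit
\[
\mu(V')=\lim_{\epsilon\to0}\frac{\rho_{V'}(\epsilon)}{\rho_V(\epsilon)}\in[1,\infty]
\]
exists by \eqref{exponent}. Theorem \ref{theo_main} makes $\mu(V')$ finite, but gives no control over its size. To obtain such control, we choose the coefficients of the sparse curve explicitly. Testing positive semidefiniteness of a matrix of Puiseux series through $2\times2$ minors and diagonal dominance, as we do below, is familiar from tropical geometry \cite{AGS}.

Take $y,r$ as in \eqref{optimalcurve} with $P=V$. By (S2),
\[
y(t)=\sum_{-1\le a\le\beta}t^aB_a+o(1/t),\qquad r(t)=R/t+o(1/t),
\]
with finitely many nonzero $B_a$. Here $\norm{B_\beta}=\kappa$ and $\norm{R}\le1$. Since $y(t)\in V$, we have $B_0\in V$ and $B_a\in L$ for $a\ne0$.

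Let $Y(t)=y(t)+r(t)+I/t$, so that $Y(t)\succeq I/t$. The \emph{weight} of a nonzero $v\in\R^n$ is the order of $v^TY(t)v$, a number in $[-1,\beta]$. The sets $\{v\mid v^TY(t)v=O(t^a)\}$ are nested subspaces. After an orthogonal change of basis, each of them is spanned by standard basis vectors. Let $w_i$ be the weight of $e_i$ and let $W=\{w_1,\dots,w_n\}$. For $w,w'\in W$, we denote by $Z[w,w']$ the block of a matrix $Z$ formed by the rows of weight $w$ and the columns of weight $w'$. From $Y_{ij}^2\le Y_{ii}Y_{jj}$ we obtain $\beta\in W$ and
\begin{equation}\label{vanishing}
B_a[w,w']=0\qquad\text{whenever }a>(w+w')/2.
\end{equation}

Let $\Delta_t=\mathrm{diag}(t^{-w_i/2})$. Fix $\delta>0$ and put $R_\delta=R+\delta I$. By \eqref{vanishing}, the limit
\[
M=\lim_{t\to\infty}\Delta_t\bigl(y(t)+r(t)+\delta I/t\bigr)\Delta_t\succeq0
\]
exists. Its blocks are $M[w,w']=B_{(w+w')/2}[w,w']$, except that $R_\delta[-1,-1]$ is added when $w=w'=-1$. Every diagonal block $M[w,w]$ is positive definite. For $w>-1$ this follows from the definition of weight, and for $w=-1$ it follows from $\delta>0$.

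For a function $\phi:[-1,\beta]\to[0,\infty)$ with $\phi(-1)=1$, put
\[
x_\phi(t)=\sum_a\phi(a)t^aB_a.
\]
Again by \eqref{vanishing},
\begin{equation}\label{limitphi}
\Delta_t\bigl(x_\phi(t)+R_\delta/t\bigr)\Delta_t\to M_\phi,\qquad M_\phi[w,w']=\phi\Bigl(\frac{w+w'}2\Bigr)M[w,w'].
\end{equation}
Suppose that $\phi(0)>0$ and $M_\phi\succ0$. For large $t$, the point $x_\phi(t)/\phi(0)\in V$ is then within $(1+\delta\sqrt n)/(\phi(0)t)$ of $K_n$. Its norm is asymptotic to $\kappa\phi(\beta)t^\beta/\phi(0)$. So every affine space $V'\subseteq V$ containing these points is weakly infeasible and satisfies
\begin{equation}\label{mubound}
\mu(V')\le(1+\delta\sqrt n)^\beta\,\phi(\beta)\,\phi(0)^{-1-\beta}.
\end{equation}

By a \emph{proper midpoint} we mean a number $(w+w')/2$ with $w,w'\in W$ and $w\ne w'$.

\begin{lemma}\label{lem_weights}
For $\eta>0$, let $\phi_\eta(a)=e^{\eta a(a+1)}$. Then:
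\begin{enumerate}[$i.$]
\item $M_{\phi_\eta}\succ0$;
\item $-1\in W$, and if $|W|=n$ then $B_{-1}[-1,-1]=0$;
\item $0$ is a proper midpoint.
\end{enumerate}
\end{lemma}

\begin{proof}
We have
\[
\phi_\eta\Bigl(\frac{w+w'}2\Bigr)=\sqrt{\phi_\eta(w)\phi_\eta(w')}\;e^{-\eta(w-w')^2/4}.
\]
The Gaussian kernel is positive definite on distinct points. So the matrix of these numbers, indexed by $W$, is $\succeq\theta I$ for some $\theta>0$. By the Schur product theorem, $M_{\phi_\eta}$ dominates $\theta$ times the block diagonal part of $M$. This proves item $i$.

Note that $\phi_\eta(0)=1$, so $x_{\phi_\eta}(t)\in V$. If $-1\notin W$, then $R_\delta/t$ contributes nothing to the limit \eqref{limitphi}. Then $x_{\phi_\eta}(t)\succ0$ for large $t$, which contradicts infeasibility. Now let $|W|=n$, so that all blocks are scalars. If $B_{-1}[-1,-1]\ne0$, then $R_\delta$ can be replaced in \eqref{limitphi} by a suitable multiple $\gamma B_{-1}$ without changing the limit. Then $x_{\phi_\eta}(t)+\gamma B_{-1}/t\in V$ is positive definite for large $t$, again a contradiction. This proves item $ii$.

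Suppose that $0$ is not a proper midpoint. Change $\phi_\eta$ at the single point $0$, giving it the value $2$. This doubles the diagonal block $[0,0]$ of $M_{\phi_\eta}$, if that block exists, and changes nothing else. So the matrix remains positive definite, and \eqref{mubound} with $V'=V$ gives
\[
1\le(1+\delta\sqrt n)^\beta\phi_\eta(\beta)\,2^{-1-\beta}.
\]
This is false for small $\delta$ and $\eta$.
\end{proof}

When $|W|=n$, item $ii$ shows that the term with $a=-1$ in $x_\phi$ does not affect \eqref{limitphi}. \emph{In that case we delete this term from $x_\phi$}, and \eqref{mubound} remains valid.

\begin{theorem}\label{theo_sdp}
If $(K_n,L,c)$ is weakly infeasible, then $L+c$ contains weakly infeasible affine spaces $V'$ and $V''$ such that:
\begin{enumerate}
\item $\dim V'\le n-1$ and $\mu(V')\le n^{4^n}$;
\item $\dim V''\le n(n-1)/2$ and $\mu(V'')=1$.
\end{enumerate}
\end{theorem}

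\begin{proof}
All the functions $\phi$ below satisfy $\phi(-1)=\phi(0)=1$. We denote by $V_\phi\subseteq V$ the space $B_0+\spanOf\{B_a\}$, where $a$ ranges over the nonzero exponents occurring in $x_\phi$ with $\phi(a)\ne0$.

$(1)$ Consider the following linear system in $h:W\cup\{0\}\to\R$. We require $h(-1)=h(0)=0$ and
\[
h(w)+h(w')-2h\Bigl(\frac{w+w'}2\Bigr)\ge2
\]
for all distinct $w,w'\in W$ whose midpoint lies in $W\cup\{0\}$. A large multiple of $a(a+1)$ is a solution. There are at most $n-1$ unknowns, and the rows of the augmented matrix are integer vectors of norm at most $\sqrt{10}$. A feasible system of linear inequalities has a solution in which each nonzero coordinate is a quotient of two minors of the augmented matrix, of order at most the number of unknowns. (Apply Cramer's rule to the equations of a minimal face.) By Hadamard's inequality, we may therefore choose $h$ with $h(\beta)\le10^{(n-1)/2}\le4^n$.

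Let $\phi=n^h$ on $W\cup\{0\}$ and $\phi=0$ elsewhere. Since $M\succeq0$, each matrix $M[w,w]^{-1/2}M[w,w']M[w',w']^{-1/2}$ has operator norm at most $1$. Apply to $M_\phi$ the block diagonal congruence by the matrices $M_\phi[w,w]^{-1/2}$. The diagonal blocks become identities. By the choice of $h$, every off-diagonal block then has operator norm at most $1/n$. There are at most $n-1$ of these in each block row, so $M_\phi\succ0$.

The space $V'=V_\phi$ does not depend on $\delta$, so \eqref{mubound} gives $\mu(V')\le n^{4^n}$. Its dimension is at most $|W|$, and it is at most $|W|-1$ when $|W|=n$. Hence $\dim V'\le n-1$.

$(2)$ Let $S=\{(w+w')/2\mid w,w'\in W\}$. By Lemma \ref{lem_weights}, $S$ contains $-1$ and $0$. Let $\phi=\phi_\eta$ on $S$ and $\phi=0$ elsewhere, so that $M_\phi=M_{\phi_\eta}\succ0$. We distinguish three cases.

If $|W|\le n-1$, then $\dim V_\phi\le|S|\le n(n-1)/2$.

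Next, suppose that $|W|=n$ and that every weight other than $-1$ and $\beta$ is a proper midpoint. Then $S\setminus\{-1\}$ consists of $\beta$ and at most $n(n-1)/2$ proper midpoints, one of which is $0$. Again $\dim V_\phi\le n(n-1)/2$.

Finally, suppose that $|W|=n$ and that some $w^*\in W\setminus\{-1,\beta\}$ is not a proper midpoint. By Lemma \ref{lem_weights}, $w^*\ne0$. Let
\[
S^*=\{(w+w')/2\mid w,w'\in W\setminus\{w^*\}\}.
\]
This set has at most $n(n-1)/2$ elements. It contains $-1$ and $\beta$, and it does not contain $w^*$. Redefine $\phi$ to equal $\phi_\eta$ on $S^*\cup\{0\}$, a large number at $w^*$, and zero elsewhere. Deleting the row and column of weight $w^*$ from $M_\phi$ leaves a principal submatrix of $M_{\phi_\eta}$, which is positive definite. The value $\phi(w^*)$ occurs only in the remaining diagonal entry, with a positive coefficient. By the Schur complement, $M_\phi\succ0$ when $\phi(w^*)$ is large. The directions of $V_\phi$ are indexed by $(S^*\setminus\{-1,0\})\cup\{w^*\}$, so $\dim V_\phi\le n(n-1)/2$.

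In each case, $V''=V_\phi$ is independent of $\delta$ and $\eta$, and $\phi(\beta)=\phi_\eta(\beta)$. Letting $\delta,\eta\to0$ in \eqref{mubound} gives $\mu(V'')=1$.
\end{proof}

\subsection{Tightness of the bounds}

A single problem, modeled on Khachiyan's example (see \cite{PTsize}), shows that both dimensions in Theorem \ref{theo_sdp} are optimal and that the doubly exponential factor is necessary.

\begin{proposition}\label{prop_sharp}
For $n\ge2$, the affine space
\[
V=\{x\in\mathbb{S}_n\mid x_{11}=0,\ x_{12}=1,\ x_{1,i+1}=x_{ii}\ (2\le i\le n-1)\}
\]
is weakly infeasible. Every weakly infeasible affine space $V'\subseteq V$ satisfies the following:
\begin{enumerate}
\item $\dim V'\ge n-1$;
\item if $n\ge3$ and $\dim V'=n-1$, then $\mu(V')\ge(27/4)^{2^{n-3}}$;
\item if $\mu(V')=1$, then $\dim V'\ge n(n-1)/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The first two equations make $V$ infeasible. Put $p_1=0$, $p_i=2^{i-2}$ for $i\ge2$, and $v=(t^{p_1},\dots,t^{p_n})$. The matrix $(vv^T-E_{11})/t$ lies in $V$ and is within $1/t$ of $K_n$. So $V$ is weakly infeasible, and
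\begin{equation}\label{upperK}
\rho_V(1/t)\le(1+o(1))\,t^{2p_n-1}.
\end{equation}

Let $x(t)\in V'$ be a semialgebraic curve realizing $\rho_{V'}(1/t)$. From $x+I/t\succeq0$ we get $x_{ii}+1/t\ge t\,x_{1i}^2$ for $i\ge2$. By the equations of $V$, the functions $1,x_{22},\dots,x_{nn}$ have strictly increasing orders. Item 1 follows from $(*)$.

Let $\lambda=\lim\norm{x(t)}/t^{2p_n-1}$. If $\lambda=\infty$, then $\mu(V')=\infty$ by \eqref{upperK}, and items 2 and 3 hold trivially. Assume that $\lambda<\infty$, and consider the positive semidefinite matrices
\[
G(t)_{ij}=t^{1-p_i-p_j}\,(x(t)+I/t)_{ij}.
\]
They satisfy $G(t)_{11}=G(t)_{12}=1$, $G(t)_{nn}\le\lambda+o(1)$, and $G(t)_{1,i+1}=G(t)_{ii}+o(1)$ for $2\le i<n$. Since $G(t)_{1,i+1}^2\le G(t)_{i+1,i+1}$, downward induction on $i$ shows that $G(t)$ is bounded. By (S2), it converges to some $G\succeq0$, and
\begin{equation}\label{chain}
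G_{22}\ge1,\qquad G_{i+1,i+1}\ge G_{ii}^2\ \ (2\le i<n),\qquad G_{nn}\le\lambda.
\end{equation}
In particular $\lambda\ge1$. Applied to $V'=V$, this shows that $\rho_V(1/t)\sim t^{2p_n-1}$. Hence $\lambda=\mu(V')$ for every $V'$.

Suppose that $n\ge3$ and $\dim V'=n-1$. Then $1,x_{22},\dots,x_{nn}$ form a basis of the affine functions on $V'$. By \eqref{chain}, their orders along the curve are $0,1,3,\dots,2^{n-1}-1$. The entry $x_{23}$ is a linear combination of them and is $O(t^2)$, so it is $O(t)$. Thus $G_{23}=0$. With $a=G_{22}\ge1$ and $b=G_{33}$, we obtain
\[
0\le\det\begin{pmatrix}1&1&a\\1&a&0\\a&0&b\end{pmatrix}=b(a-1)-a^3.
\]
Therefore $a>1$ and $b\ge a^3/(a-1)\ge27/4$. Item 2 now follows from \eqref{chain}.

Finally, suppose that $\lambda=1$. By \eqref{chain}, all diagonal entries of $G$ equal $1$, and hence so do all entries of its first row. Since $G$ is a Gram matrix, all its entries equal $1$. So $x_{ij}(t)$ has order $p_i+p_j-1$ for $i<j$, and $x_{nn}(t)$ has order $2p_n-1$. These $n(n-1)/2+1$ numbers are distinct, by uniqueness of binary expansions. Item 3 follows from $(*)$.
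\end{proof}

\section{Conclusion}\label{sec:conc}

We have shown that $n-1$ directions can preserve the rate at which a weakly infeasible SDP approaches the cone, with a loss that depends only on $n$. Removing the loss takes $n(n-1)/2$ directions in the worst case. For general semialgebraic cones, the number of directions needed for the optimal rate is bounded by the orthant rank minus one, and it cannot be bounded in terms of chains of faces.

Our proofs start from a curve of almost feasible points of least norm, so they do not give an efficient way of finding the directions. It remains to be seen whether the directions can be computed by a procedure resembling facial reduction, and what survives for cones that are not semialgebraic, such as the exponential cone.

\end{document}
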